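# Equivalence of Queries with Nested Negation and Disequations over Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order queries with equations and disequations under the semiring semantics of Grädel and Tannen. Call a query *narrow* if every block of universal quantifiers that lies inside another such block has at most one free variable. This class contains unions of conjunctive queries with two levels of negated subqueries, all ∃\*∀\*∃\* formulas, and two-variable logic. Its equivalence problem under set semantics is undecidable.

We prove that, when literals may be annotated independently, equivalence of narrow queries is decidable over every commutative semiring of characteristic zero. This covers bags and provenance polynomials. Among naturally ordered semirings, these are exactly the decidable cases. Over every naturally ordered semiring, the problem becomes undecidable if we ask for containment, restrict to model-defining interpretations, or add order comparisons. For queries without universal quantifiers, we show that equivalence has counterexamples with linearly many elements over every commutative semiring.

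## 1 Introduction

**Motivation.** An optimizer that must preserve multiplicities or provenance needs a finer notion of equivalence than equality of answer sets. Semiring annotations [14] provide such notions. For unions of conjunctive queries (UCQs), equivalence is decidable over ℕ and over the usual provenance semirings [6, 9, 13, 18]. Bag containment is undecidable for UCQs [16] and, by a recent result, for single conjunctive queries [17].

**Negative Information.** Badia, Noguera, Petreni, Portone and Tannen [3] add disequations and negated atoms to UCQs, obtaining the class UCQ≠N. They analyze containment and equivalence for a list of semirings. They also ask for a general algebraic analysis, and whether other classes of interpretations make the problems harder.

Their queries negate only atoms. Negating a subquery introduces universal quantifiers, and set equivalence then quickly becomes undecidable [4]. Equivalence is also undecidable under the annotated semantics of relational difference in [1]. The decidability results closest to ours concern aggregate queries with negated atoms [10], counting answers to existential positive formulas [7], and conjunctive queries that mix set and bag semantics [8]. None of them allows products over the universe.

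**Semiring Semantics.** In the framework of Grädel and Tannen [12], which [3] adopts, a universal quantifier is such a product. The degree of the provenance polynomial then grows with the universe, so the query no longer supplies a canonical database.

Disequations cause a second difficulty: they let a query omit a factor from a product, and hence divide.

**Example 1.** Write $[\gamma]$ for a formula with value 1 when the condition $\gamma$ holds and 0 otherwise. Let
$$\alpha=\exists x\exists y\Big(U(x)\wedge\forall z\forall w\big([(z,w)=(x,y)]\vee([(z,w)\ne(x,y)]\wedge(U(z)\vee U(w)))\big)\Big).$$
Annotate $U(a)$ by $u_a$ and put $\Pi=\prod_{a,b\in A}(u_a+u_b)$. The value of $\alpha$ is
$$\Pi\cdot\sum_{a,b\in A}\frac{u_a}{u_a+u_b}=\Pi\cdot\frac{|A|^2}{2}.$$
So $\alpha\vee\alpha$ is equivalent to $(\exists x\exists y\,\top)\wedge\forall z\forall w\,(U(z)\vee U(w))$. A decision procedure must recognize cancellations of this kind for all universes at once.

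**Contributions.** We prove the following. Narrow queries are defined in Section 2.2.

1. Over every commutative semiring of characteristic zero, equivalence of narrow queries over all interpretations is decidable. The same holds for $\mathbb N[X,\overline X]$ over the provenance-tracking interpretations of [3].
2. Over every other naturally ordered semiring it is undecidable.
3. Over every naturally ordered semiring, three variants are undecidable for narrow queries: containment, equivalence over model-defining interpretations, and equivalence with order comparisons.
4. Over every commutative semiring, inequivalent UCQ≠Ns have a counterexample with linearly many elements. Cohen, Nutt and Sagiv [10] proved a bound of this kind for aggregation in groups and in idempotent monoids. Our argument works in any commutative monoid.

| Naturally ordered semiring | Existential queries: equivalence | Narrow: equivalence | Narrow: containment | Narrow with $<$: equivalence |
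|---|---|---|---|---|
| Characteristic zero, e.g. $\mathbb N$, $\mathbb N[X]$, $\mathrm{Trio}(X)$ | decidable | **decidable** | undecidable | undecidable |
| All others, e.g. $\mathbb B$, $\mathbb B[X]$, $\mathrm{Why}(X)$, $\mathrm{Sorp}(X)$, tropical | decidable iff its polynomial identities are | undecidable | undecidable | undecidable |

*Table 1. Decidability over all interpretations.*

Item 1 is the main result. We do not settle unrestricted first-order logic with equality, and our proof gives no complexity bound.

The proof uses some familiar tools. Splitting by equality patterns is the method of identifications [3, 9]. Replacing elements by weighted classes of twins is standard in homomorphism counting [19]. Treating independent exponentials as indeterminates follows Ax and Risch [2, 21]. The new step is Theorem 11. It removes a summation over quotients by differentiating with respect to the weight of a fresh element and truncating a Taylor series in that element's annotations.

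## 2 Preliminaries

### 2.1 Semirings

All semirings are commutative, with $0\neq1$. A semiring $S$ is *naturally ordered* if the relation "$s+u=t$ for some $u$" is a partial order $s\le t$. It has *characteristic zero* if the homomorphism $\mathbb N\to S$ is injective.

Suppose $S$ is naturally ordered and not of characteristic zero. Then $c\cdot1=(c+p)\cdot 1$ for some $c,p\geq1$, and antisymmetry gives $c\cdot 1=(c+1)\cdot1$. Following [18], we call $c$ an *offset* of $S$.

### 2.2 Queries and their semiring semantics

Relation symbols of a schema have positive arity. A *query* is a first-order formula in negation normal form. It is built from relational literals, $x=y$, $x\neq y$, $\top$ and $\bot$ by $\wedge,\vee,\exists,\forall$. Its free variables form its *head*.

An *$S$-interpretation* on a nonempty finite universe $A$ assigns an element of $S$ to every ground relational literal. Equations, disequations, $\top$ and $\bot$ have value 0 or 1. We evaluate $\vee$ and $\exists$ by sums, and $\wedge$ and $\forall$ by products [12]. A quantifier-free condition $\gamma$ on equalities is a disjunction of mutually exclusive complete types. This gives the formula $[\gamma]$ of Example 1.

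**Definition 2.** A *block* is a subformula $\forall y_1\ldots\forall y_k\,\theta$ whose string of universal quantifiers is maximal. It is *inner* if it lies in the scope of another block. A query is *narrow* if every inner block has at most one free variable. It is *existential* if it has no block.

Narrowness places no restriction on existential quantifiers, outermost blocks, equality, or alternation depth. The following queries are narrow:

- UCQ≠Ns with negated UCQ≠N subqueries, which may themselves contain negated UCQ≠N subqueries. Their negation normal forms have no inner block.
- All ∃\*∀\*∃\* formulas.
- All two-variable formulas and, more generally, all formulas whose quantifier blocks leave at most one variable free (cf. [15]).

### 2.3 Containment and equivalence

Two queries with the same head are *equivalent* over a class of interpretations if they have equal values on every interpretation in the class and every head tuple. *Containment* is defined with $\le$ in place of equality. When no class is named, we mean all interpretations.

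As in [3], an interpretation is *model-defining* if exactly one of each atom and its negation has value 0. It is *provenance-tracking* if positive literals take values in $X\cup\{0,1\}$ and negative literals in $\overline X\cup\{0,1\}$. An atom and its negation need not receive complementary tokens.

The *generic polynomial* of a query on $A$, at a given head tuple, is its value when each ground literal is annotated by its own indeterminate.

**Proposition 3.** Let $S$ have characteristic zero. Two queries are equivalent over $S$ iff all their generic polynomials agree. The same holds for $\mathbb N[X,\overline X]$ over provenance-tracking interpretations.

*Proof.* Every value is obtained by evaluating a generic polynomial. Conversely, $S$ contains $\mathbb N$, and polynomials that agree on the natural numbers are equal. In $\mathbb N[X,\overline X]$, annotate the literals by distinct tokens, no two of them complementary. ∎

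Replacing $\varphi(\vec u)$ by $\exists\vec u\,(H(\vec u)\wedge\varphi)$, with $H$ fresh, preserves narrowness. It also preserves and reflects equality of generic polynomials. In characteristic zero we may therefore work with sentences.

### 2.4 Results used from the literature

Finite satisfiability of relational ∀\*∃\* sentences is undecidable [4]. So is solvability of Diophantine equations in $\mathbb N$ [20].

The real exponential field is o-minimal [22]. Hence an analytic function on an interval that is definable in this field and has infinitely many zeros is identically zero.

**Theorem 4 (Ax [2]).** Let $f_1,\dots,f_t$ be analytic on a connected open subset of $\mathbb R^d$ and linearly independent over $\mathbb Q$ modulo constants. Let $r$ be the generic rank of their Jacobian. Then $\mathbb R(f_1,\dots,f_t,e^{f_1},\dots,e^{f_t})$ has transcendence degree at least $t+r$ over $\mathbb R$.

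We use the following consequence, where $\xi$ denotes the coordinates of $\mathbb R^d$:
$$\operatorname{trdeg}_{\mathbb R(\xi)}\mathbb R(\xi)(f_1,\dots,f_t,e^{f_1},\dots,e^{f_t})\ge t. \tag{1}$$
To obtain it, append $d-r$ coordinates that raise the rank to $d$, apply Theorem 4, and discard their $d-r$ exponentials.

## 3 Existential queries

By distributivity, an existential query is a finite disjunction of existentially quantified conjunctions. In this section $S$ is arbitrary.

**Theorem 5.** Consider two existential queries with $h$ head variables and at most $k$ quantified variables in each disjunct. Let $\mathcal C$ be a class of $S$-interpretations that is closed under restricting the universe.

1. If the queries are inequivalent over $\mathcal C$, they differ on an interpretation in $\mathcal C$ with at most $\max(h,1)+k$ elements.
2. Equivalence of existential queries over all $S$-interpretations is decidable iff it is decidable which identities between polynomials in $\mathbb N[X]$ hold in $S$.

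The usual arguments need subtraction or idempotence. The following lemma needs neither.

**Lemma 6.** Let $a_I,b_I$ be elements of a commutative monoid, indexed by the subsets $I$ of a finite set with $|I|\le k$. If $\sum_{I\subseteq J}a_I=\sum_{I\subseteq J}b_I$ whenever $|J|\le k$, then $\sum_Ia_I=\sum_Ib_I$.

*Proof.* We show by induction on $|J|\le k$ that $\sum_{I\subseteq J}c_I$ is the same for all choices $c_I\in\{a_I,b_I\}$.

Changing $c_I$ for some $I\subsetneq J$ preserves the subsum over the subsets of $I$, and hence the whole sum. So if $c_J=a_J$, we may change all the other choices to $a_I$. If $c_J=b_J$, we may change them all to $b_I$. The two results agree by hypothesis, which proves the claim.

The claim lets us turn $\sum_Ia_I$ into $\sum_Ib_I$ one summand at a time. ∎

*Proof of Theorem 5.* Fix an interpretation on $A$ and a head tuple. Let $A_0$ be the set of entries of the tuple, or any singleton if $h=0$. For $I\subseteq A\setminus A_0$, let $a_I$ be the contribution to the first query of the assignments whose image outside $A_0$ is $I$. Define $b_I$ likewise for the second query. The sums over $I\subseteq J$ are the values of the queries on the restriction to $A_0\cup J$. Lemma 6 gives item 1.

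Item 1 reduces equivalence to finitely many polynomial identities. Conversely, a polynomial becomes an existential query when its indeterminates are replaced by atoms $R_i(u)$. ∎

## 4 Narrow queries

The next theorem collects the results of this section.

**Theorem 7.** The following hold for narrow queries.

1. Equivalence is decidable over every semiring of characteristic zero, and over provenance-tracking interpretations in $\mathbb N[X,\overline X]$ (Theorem 15 and Proposition 3).
2. For a naturally ordered semiring $S$, equivalence is decidable iff $S$ has characteristic zero (item 1 and Theorem 8).
3. For every naturally ordered semiring, containment is undecidable, and so is equivalence over model-defining interpretations (Theorem 8).

### 4.1 Containment and the undecidable cases of equivalence

**Theorem 8.** Let $S$ be naturally ordered, and let $\mathcal C$ contain all model-defining interpretations with values in $\{0,1\}$. For sentences without inner blocks:

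1. Containment over $\mathcal C$ is undecidable.
2. Equivalence over $\mathcal C$ is undecidable if $S$ is not of characteristic zero, or if every atom and its negation have product 0 throughout $\mathcal C$.

*Proof.* Let $\chi=\forall\vec x\,\exists\vec y\,\theta$, where $|\vec x|=a$, $|\vec y|=b$, and $\theta$ is quantifier-free with $l$ leaves. On $n$ elements, the generic polynomial of $\chi$ has degree at most $ln^a$. Its coefficients sum to at most $(2^ln^b)^{n^a}$. Put
$$\omega=\top\vee(\exists y\,\top)\vee\bigvee_R\exists\vec z\,(R(\vec z)\vee\neg R(\vec z)),$$
$$\psi=\Big(\bigvee_R\exists\vec z\,(R(\vec z)\wedge\neg R(\vec z))\Big)\wedge\forall\vec x\bigwedge_{i=1}^{2l+b}\omega .$$

If $\chi$ has a finite model, the corresponding 0/1 interpretation gives $\psi$ the value 0 and $\chi$ a nonzero value.

Suppose $\chi$ has no finite model. Then each monomial of $\chi$ contains an atom together with its negation, since otherwise its literals would extend to a model. Now $\omega$ evaluates to $n+1$ plus the sum of all indeterminates. So that monomial occurs in $\psi$ with coefficient at least
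$$(n+1)^{(l+b)n^a}\ge(2^ln^b)^{n^a}.$$
Hence $\chi$ is contained in $\psi$ iff $\chi$ has no finite model.

If $S$ has offset $c$, the same argument shows that the disjunction of $c$ copies of $\chi\vee\psi$ is equivalent to the disjunction of $c$ copies of $\psi$ iff $\chi$ has no finite model. If complementary literals always have product 0, compare $\chi$ with $\bot$. ∎

### 4.2 Weighted terms

We now prepare the positive result. Fix a signature, which here may contain nullary symbols. *Terms* are given by
$$t::=c\mid R(\vec x)\mid t+t\mid t\cdot t\mid \textstyle\int t\,dx\mid t^{-1}\qquad(c\in\mathbb Q).$$
The *base value* $b(t)$ is obtained by replacing each atom of positive arity by 1 and each integral by multiplication by $n$. It is a rational function of $n$ and the nullary symbols. We allow $t^{-1}$ only when $b(t)\neq0$.

For a nonempty finite set $V$, take indeterminates $\mu_v$, called *weights*, and $R(\vec v)$, called *entries*. We read $\int t\,dx$ as $\sum_{v\in V}\mu_v\,t(v)$. Under an assignment of its free variables, a term denotes a rational function. We write $t\equiv0$ if this function is zero for every $V$ and every assignment.

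By induction, the function has a denominator that becomes a nonzero polynomial in $\sum_v\mu_v$ and the nullary symbols when all other entries are set to 1. We may therefore set some, but not all, weights to 0. We may also identify entries of positive arity or set them to 1.

Call an element $z$ a *ghost* if $\mu_z$ has been set to 0. An *entry at $z$* is an entry whose tuple contains $z$. Two facts follow directly from the definitions.

- **(G1)** The entries at a ghost $z$ are read only by atoms containing a free variable assigned to $z$. If there is no such variable, the term has the same value as on $V\setminus\{z\}$.
- **(G2)** If the entries at a ghost $z$ are made copies of the entries at $v$, then assigning a variable to $z$ has the same effect as assigning it to $v$.

So an identity holds as soon as it holds for all large $V$ with some or all of its free variables assigned to distinct ghosts.

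We write $t[x:=*]$ for the result of replacing every atom that contains the free variable $x$ by 1. This is the value of $t$ at a ghost whose entries are all 1.

For a fresh variable $z$, define $D_zt$ as follows. It is 0 on constants and atoms, obeys the usual rules for sums, products and inverses, and satisfies
$$D_z\textstyle\int t\,dx=t[x:=z]+\int D_zt\,dx .$$
It denotes the derivative of $t$ with respect to the weight of a new element $z$, taken at weight 0. In particular, $t\equiv0$ implies $D_zt\equiv0$.

**Definition 9.** A term is *narrow* if every inverted subterm has at most one free variable. Let $\mathcal N_j$ be the set of narrow terms in which inverses are nested at most $j$ deep. An *outer term of rank $(j,k)$* has the form
$$\int\frac pg\,dy_1\cdots dy_k,\qquad p,g\in\mathcal N_j,\quad b(g)\neq0.$$
Here $g$ may have any number of free variables.

Put $n=\int1\,dx$. Since $1\equiv\int n^{-1}dy$, we can pad integrals and take a common denominator. So a finite sum of outer terms over $\mathcal N_j$ is again an outer term over $\mathcal N_j$.

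### 4.3 Identities between outer terms

Call a term *$z$-flat* if $z$ is not free in any inverted subterm. Suppose $z$ alone is assigned to a ghost. Then a $z$-flat term is a polynomial in the entries at that ghost. Its degree is at most the number of occurrences of atoms containing $z$.

**Lemma 10.** Given $t\in\mathcal N_j$, one can compute $a,c,c'\in\mathcal N_j$ with $ct\equiv a$ and $cc'\equiv1$, such that:

- $a$ and $c$ are $z$-flat;
- $c$ and $c'$ have no free variable other than $z$;
- $a$ has no free variable other than $z$ and those of $t$.

*Proof.* We use induction on $t$. If $t$ is $z$-flat, take $c=c'=1$. For a sum or product, multiply the factors obtained for the two operands. For an integral, use the factor for the integrand, which can be moved outside.

Finally, let $t=s^{-1}$ with $z$ free in $s$. By narrowness, $z$ is the only free variable of $s$. Let $a_s,c_s,c_s'$ be the terms for $s$. Then $c=a_s$, $a=c_s$ and $c'=c_s's^{-1}$ have the required properties. ∎

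**Theorem 11.** It is decidable whether an outer term $F$ satisfies $F\equiv0$.

*Proof.* We use recursion on the rank $(j,k)$, ordered lexicographically.

*Case $k=0$.* We must test whether $p\equiv0$.

If $j=0$, then $p$ denotes a polynomial. Each monomial mentions only assigned elements and at most one further element per integral sign. By (G1), it suffices to check sets $V$ up to this size.

If $j>0$, treat the outermost inverses of $p$ as atoms, distribute products over sums, and move the integrals to the front. This turns $p$ into an outer term of rank $(j-1,k')$ for some $k'$.

*Case $k>0$.* Write $F=\int f\,d\vec y$ with $f=p/g$. Let $z$ be fresh and $\vec y\,'=(y_1,\dots,y_{k-1})$. Put
$$\hat f=\sum_{i=1}^kf(y_1,\dots,y_{i-1},z,y_i,\dots,y_{k-1}),\qquad h=\int\hat f\,d\vec y\,'.$$
Then
$$\int h\,dz\equiv kF,\qquad D_zF\equiv h+\int\frac{gD_zp-pD_zg}{g^2}\,d\vec y. \tag{2}$$
The last numerator lies in $\mathcal N_j$. Apply Lemma 10 to it, obtaining $a,c,c'$. Let $d$ be the number of occurrences in $a$ of atoms containing $z$.

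Using Lemma 10 again, write $c\hat f\equiv\tilde p/\tilde g$, where $\tilde p,\tilde g\in\mathcal N_j$ are $z$-flat and $b(\tilde g)\neq0$. Replace every atom $\alpha$ containing $z$ by $1+s(\alpha-1)$, where $s$ is a new indeterminate. We obtain polynomials $\tilde p(s),\tilde g(s)$ with coefficients in $\mathcal N_j$.

The constant coefficient $g_0=\tilde g[z:=*]$ does not contain $z$, and $b(g_0)=b(\tilde g)\ne0$. So the sum of the coefficients of $s^0,\dots,s^d$ in the Taylor series of $\tilde p(s)/\tilde g(s)$ has the form $p_0/g_0^{d+1}$, with $p_0\in\mathcal N_j$ computable. Put
$$h_0=\int\frac{c'p_0}{g_0^{d+1}}\,d\vec y\,'.$$
We claim that
$$F\equiv0\quad\Longleftrightarrow\quad h-h_0\equiv0\ \text{ and }\ \textstyle\int h_0\,dz\equiv0. \tag{3}$$

The implication from right to left follows from the first identity in (2).

Conversely, suppose $F\equiv0$. Then $D_zF\equiv0$, so (2) gives $ch\equiv-\int a\,g^{-2}\,d\vec y$. Assign $z$ to a new ghost. Since $a$ is $z$-flat and $g$ does not contain $z$, the function $ch$ is a polynomial of degree at most $d$ in the entries at $z$.

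After the substitution above, $ch$ is therefore a polynomial of degree at most $d$ in $s$. Its value at $s=1$ is the sum of its first $d+1$ Taylor coefficients. This says that $ch=ch_0$. By (G2), $h\equiv h_0$, and then $\int h_0\,dz\equiv kF\equiv0$. This proves (3).

Both tests in (3) have rank $(j,k-1)$. This is clear for $h-h_0$. For the other, $g_0$ does not contain $z$, so
$$\int h_0\,dz\equiv\int\frac{\int c'p_0\,dz}{g_0^{d+1}}\,d\vec y\,',$$
and the new numerator belongs to $\mathcal N_j$. ∎

### 4.4 Products as new relations

A weighted product is the exponential of an integral of logarithms. We now show when such exponentials can be treated as fresh relation symbols.

Fix an integer $q\geq 1$ and a signature $\rho_0$ without nullary symbols. In the real space of weights and $\rho_0$-entries on $V$, let $K_V$ be the convex set on which $\sum_v\mu_v>q$ and all entries are 1. Let $\mathcal H_V$ be the integral domain of germs of real-analytic functions along $K_V$. A germ is *positive* if it is positive on $K_V$.

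We define two notions by simultaneous recursion.

- A *log-form* is a finite sum
$$\ell(\vec x)=\sum_jc_j\int\log G_j(\vec x,\vec y_j)\,d\vec y_j,$$
where $c_j\in\mathbb Q$, each $\vec y_j$ is nonempty, and each $G_j$ is a narrow term that evaluates to positive germs. The *degree* of a summand is $|\vec y_j|$.
- A *tower* is a list $P_1,\dots,P_m$ of new nullary or unary symbols, together with log-forms $\ell_1,\dots,\ell_m$ of the same arities. The form $\ell_i$ uses only $\rho_0$ and $P_1,\dots,P_{i-1}$. Each unary $\ell_i$ satisfies $\ell_i[x:=*]=0$.

To *evaluate* a term in $\mathcal H_V$, interpret $P_i$ as $e^{\ell_i}$. We evaluate only terms whose inverted subterms are positive. An equation between log-forms means equality of germs for all $V$ and all assignments.

By induction, every unary $P_i$ equals 1 on $K_V$, and also at a ghost whose $\rho_0$-entries are 1. It follows that positive terms have nonzero base value. Facts (G1) and (G2), and the meaning of $[x:=*]$, carry over to evaluations.

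We keep $\equiv$ for identities in which the $P_i$ are free symbols. Such an identity remains true after evaluation.

A tower is *independent* if its unary forms are linearly independent over $\mathbb Q$, and so are its nullary forms. In that case:

> **(I)** For all large $V$, the germs of the nullary $\ell_i$ and the germs $\ell_i(v)$, $v\in V$, of the unary $\ell_i$ are jointly linearly independent over $\mathbb Q$.

To see this, write a relation as $\lambda_0+\sum_v\lambda_v(v)=0$, where $\lambda_0$ combines nullary forms and each $\lambda_v$ combines unary forms. Make $v$ a ghost, and subtract the same relation with the entries at $v$ set to 1. By (G1), $\lambda_v$ vanishes at a ghost. The spaces of combinations with this property decrease as $|V|$ grows. Their intersection is zero by (G2), so they are eventually zero. The same reasoning then applies to $\lambda_0$.

Let $\mathbb F_0$ be the field of real rational functions in the weights and $\rho_0$-entries on $V$. The next lemma is proved in Appendix A.

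**Lemma 12.** Let $\lambda_1,\dots,\lambda_r\in\mathcal H_V$ be linearly independent over $\mathbb Q$, and put $\mathbb F_i=\mathbb F_0(e^{\lambda_1},\dots,e^{\lambda_i})$. Suppose each $\lambda_i$ is a finite sum of products $Q(\mu)\log G$, where $Q\in\mathbb Q[\mu]$ has no constant term and $G\in\mathbb F_{i-1}$ is a positive germ. Then:

1. The functions $e^{\lambda_i}$ are algebraically independent over $\mathbb F_0$.
2. Let $p_1,\dots,p_s$ be pairwise non-associate irreducible real polynomials in the weights, the $\rho_0$-entries and the $e^{\lambda_i}$, none of them associate to an $e^{\lambda_i}$. On a small ball where no $p_a$ vanishes, the functions $\log|p_a|$ are algebraically independent over $\mathbb F_r$.
3. For a suitable such list, each $\lambda_i$ has the form $Q_0+\sum_aQ_a\log|p_a|$, where $Q_0,Q_a\in\mathbb R[\mu]$ have no constant term.

By (I), the lemma applies to the values of an independent tower on any large $V$.

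**Lemma 13.** There is a semi-decision procedure that takes a tower and a log-form $\ell$ over it, and accepts only if $\ell=0$. If the tower is independent and $\ell=0$, it accepts.

*Proof.* Accept if $\ell$ has no summands. Otherwise, let $k$ be the least degree of a summand, and let $M$ be a common denominator of the $c_j$. Put
$$\sigma=\prod_{|\vec y_j|=k}\ \prod_{\pi\in S_k}G_j(\vec x,y_{\pi(1)},\dots,y_{\pi(k)})^{Mc_j}.$$
The part of $\ell$ of degree $k$ equals $\frac1{Mk!}\int\log\sigma\,d\vec y$.

Using Theorem 11, search for a Laurent monomial $W$ with $\sigma\equiv W$. Its factors may be nullary atoms $P_i$ and unary atoms $P_i(u)$, for $u$ among $\vec x,\vec y$. If one is found, replace $\log\sigma$ by the corresponding integer combination of the forms $\ell_i$, and repeat. This preserves the value of $\ell$ and raises its least degree. So the procedure is sound.

Now suppose the tower is independent and $\ell=0$.

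*The search succeeds.* Take $V$ large and assign $\vec x,\vec y$ to distinct elements. Factor all values of the $G_j$ and use item 3 of Lemma 12. This writes $\ell$ as $Q_0+\sum_aQ_a\log|p_a|$ with $Q_0,Q_a\in\mathbb R[\mu]$. By item 2, all these polynomials vanish.

Consider their coefficients at $\mu_{y_1}\cdots\mu_{y_k}$. Summands of higher degree do not contribute. By item 3, neither do factors that are values of some $P_i$. So the coefficient in $Q_a$ is $1/M$ times the exponent of $p_a$ in $\sigma$. The coefficient in $Q_0$ is $1/M$ times the logarithm of the absolute value of the constant factor of $\sigma$.

Since $\sigma$ is positive, it is therefore a Laurent monomial in the values of the $P_i$. By item 1, this remains an identity when those values are indeterminates. Setting $\mu_v=0$ shows that $P_i(v)$ does not occur when $v$ is unassigned. By (G1), the remaining exponents are the same for all large $V$. Hence $\sigma\equiv W$ for some $W$.

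*The procedure stops.* Let $K$ bound all degrees in the input and in $\ell_1,\dots,\ell_m$. The following invariant holds: summands of degree greater than $iK$ mention no tower symbols other than $P_1,\dots,P_{m-i}$.

Indeed, for $i\ge1$ such a summand arises from a step with $k>(i-1)K$. In that step $\sigma$, and hence $W$, mentions only $P_1,\dots,P_{m-i+1}$. The forms of those symbols mention only earlier ones.

For $k>mK$ we thus have $W=1$, and no new summand is created. ∎

### 4.5 From queries to terms

Let $\varphi,\psi$ be narrow sentences whose bound variables have been renamed apart. Let $q\ge1$ bound their number of variables. For each relation symbol, each polarity and each partition of the argument positions, put a symbol in $\rho_0$ with one argument per class.

Given positive integer weights and positive real entries on $V$, the *blow-up* is the interpretation with $\mu_v$ elements of *type* $v$, for each $v\in V$. A ground literal is annotated by the entry determined by its symbol, its polarity, its equality pattern and the types of its distinct elements.

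Relative to a tuple $\vec x$, put
$${\textstyle\sum_y^\circ}\,t=\int t\,dy-\sum_it[y:=x_i].$$
Define $\sum^\circ_{\vec y}$ by iteration, appending $y_1,\dots,y_{i-1}$ to $\vec x$ when summing over $y_i$. This operator has three properties.

- It expands to an integer combination of integrals of instances of $t$, some possibly over no variables.
- In a blow-up with $\vec x$ assigned to distinct elements, it sums $t$ over the injective tuples $\vec y$ that avoid $\vec x$.
- On $K_V$ it multiplies by $\prod_{i=0}^{|\vec y|-1}(n-|\vec x|-i)$. This is positive, since $n>q$.

We translate a formula $\theta$ into an expression $T(\theta)$, regarding its free variables as distinct.

- A relational literal becomes its $\rho_0$-atom.
- Equations, disequations, $\top$ and $\bot$ become 0 or 1.
- The connectives $\vee,\wedge$ become $+,\cdot$.
- Consider a quantified formula with free variables $\vec x$ and quantified tuple $\vec y$. Let $\varepsilon$ range over the ways of identifying variables in $\vec y$ with each other or with variables in $\vec x$. Let $\theta_\varepsilon$ be the resulting body and $\vec y_\varepsilon$ the remaining quantified variables. Put
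$$T(\exists\vec y\,\theta)=\sum_\varepsilon{\textstyle\sum^\circ_{\vec y_\varepsilon}}T(\theta_\varepsilon),\qquad T(\forall\vec y\,\theta)=\prod_\varepsilon\exp{\textstyle\sum^\circ_{\vec y_\varepsilon}}\log T(\theta_\varepsilon). \tag{4}$$

Each block is translated as a whole. Zeros are propagated syntactically, and a block becomes 0 if some $T(\theta_\varepsilon)$ is 0. By induction, every translation is either 0 or positive, so the logarithms are defined.

**Lemma 14.** The sentences $\varphi,\psi$ have the same generic polynomial on all universes with more than $q$ elements iff $F=T(\varphi)-T(\psi)$ is zero in every $\mathcal H_V$.

*Proof.* Take positive integer weights of total greater than $q$, and entries near 1. By induction, $T(\theta)$ is the value of $\theta$ in the blow-up, at any distinct elements of the given types.

Suppose $F=0$. An interpretation on $A$ with $|A|>q$ and annotations near 1 is a blow-up with $V=A$ and all weights 1. So the two generic polynomials agree on an open set, and hence are equal.

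Conversely, suppose the polynomials agree. Expand $F$ as a Taylor series in the entries around 1. Each coefficient is analytic on the half-space $\sum_v\mu_v>q$ and definable in the real exponential field. It vanishes at all integer points of $(q,\infty)^V$. Applying o-minimality to one coordinate at a time shows that it vanishes on $(q,\infty)^V$. By analyticity, it vanishes on the half-space. ∎

### 4.6 Equivalence of narrow queries

**Theorem 15.** It is decidable whether two narrow queries have the same generic polynomials on all nonempty finite universes.

*Proof.* We may assume that the queries are sentences. Inequivalence is semi-decidable by enumerating universes, and universes of size at most $q$ can be checked directly. By Lemma 14, it remains to semi-decide whether $F=0$.

We give a nondeterministic procedure with countably many runs. Every equation between log-forms that a run guesses must be confirmed by Lemma 13.

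The procedure maintains a tower. To *absorb* a log-form $\lambda$ that is nullary, or unary with $\lambda[x:=*]=0$, it does one of two things.

- It appends $\lambda$ to the tower.
- It guesses that $\lambda$ is a rational combination of tower forms of the same arity, with common denominator $M$. It then replaces each $\ell_i$ by $\ell_i/M$ and each occurrence of $P_i$ by $P_i^M$.

In both cases $e^\lambda$ becomes a Laurent monomial in tower atoms, which is a narrow term.

*Step 1: inner blocks.* Process the inner blocks from the inside out. Suppose the body of a block has been turned into narrow terms. By (4), a nonzero block with free variables $\vec x$ has the form
$$\prod_jG_j(\vec x)^{c_j}\cdot e^{\ell(\vec x)}, \tag{5}$$
where $c_j\in\mathbb Z$, the $G_j$ are positive narrow terms, and $\ell$ is a log-form. The first factor collects the summands of (4) that contain no integral.

An inner block has at most one free variable $x$, so the first factor is narrow. Absorb $\ell[x:=*]$ and $\ell-\ell[x:=*]$, or just $\ell$ if there is no free variable. The whole block is now a narrow term.

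*Step 2: outermost blocks.* These also have the form (5). By distributivity, $F$ is a finite sum of expressions
$$\int\frac pg\,e^{\ell(\vec x)}\,d\vec x$$
with $p,g$ narrow. For each of them, absorb the form $\ell^0$ obtained by setting all variables to $*$. For each $i$, also absorb the form obtained by setting all variables except $x_i$ to $*$ and subtracting $\ell^0$. Move the resulting monomials into $p$.

The remaining exponent is *proper*: it vanishes whenever at most one of its variables is different from $*$.

*Step 3: grouping.* Apply the following operations finitely often.

- If $\ell=\ell[x:=*]$, remove $x$ from the exponent and move its integral into the coefficient.
- If two exponents agree up to a permutation of their variables, merge the two summands.
- If a group of permutations fixes an exponent, average its coefficient over that group.

The result is
$$F=\sum_b\int\rho_b(\vec z)\,e^{\ell_b(\vec z)}\,d\vec z,$$
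where the $\rho_b$ are outer terms and the $\ell_b$ are proper.

*Step 4.* Accept if $\rho_b\equiv0$ for all $b$. This is decided by Theorem 11.

Each step preserves the germs of $F$, so acceptance implies $F=0$.

For the converse, suppose $F=0$. Consider a run that appends a form only when it lies outside the span of the earlier forms of its arity. Its tower is independent, so Lemma 13 confirms all its true guesses. Let the run carry out Step 3 exhaustively. Then:

- each $\ell_b$ depends on all its variables;
- no two of the $\ell_b$ agree up to a permutation;
- $\rho_b$ is invariant under the full symmetry group $H_b$ of $\ell_b$.

Assume that this run rejects. Discard all summands with $\rho_b\equiv0$. Among the others, choose $b$ with the largest number of variables.

Take a large $V$ and a tuple $\vec z$ of distinct elements. We choose $V$ so that (I) holds and $\rho_b(\vec z)$ is a nonzero rational function. We also require that each false equation of the finitely many considered in Step 3 fails on $V$ at distinct ghosts.

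Let $\Lambda$ be the rational span of the germs of the tower forms on $V$. Extend these germs to a basis of the span of $\Lambda$ and all the germs $\ell_{b'}(\vec v)$. Divide the basis by an integer so that every $\ell_{b'}(\vec v)$ has integer coordinates. By Lemma 12, the exponentials of the basis are algebraically independent over $\mathbb F_0$. Consequently, the terms of $F$ with
$$\ell_{b'}(\vec v)-\ell_b(\vec z)\in\Lambda$$
already sum to zero. We determine these terms.

Write the difference as $\lambda_0+\sum_{v\in V}\lambda_v(v)$, as in the proof of (I), and make all elements of $\vec z$ ghosts.

Suppose some $z_i$ does not occur in $\vec v$. Subtract the same equation with the entries at $z_i$ set to 1. By (G1),
$$\ell_b(\vec z)-\ell_b(\vec z)[z_i:=*]=-\lambda_{z_i}(z_i).$$
Setting the other elements of $\vec z$ to $*$ leaves the right side unchanged. It makes the left side zero, because $\ell_b$ is proper. So both sides were zero, and $\ell_b$ does not depend on its $i$-th variable. This is a contradiction.

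Hence $\vec v$ contains all of $\vec z$. By the choice of $b$, it is a permutation of $\vec z$. The difference $\ell_{b'}(\vec v)-\ell_b(\vec z)$ is then proper. It equals $\sum_i\lambda_{z_i}(z_i)$ plus a function that does not depend on the entries at $\vec z$.

Setting all of $\vec z$ to $*$ shows that this last function vanishes. Setting all but one element to $*$ shows that each $\lambda_{z_i}(z_i)$ vanishes. Therefore $b'=b$, and the permutation lies in $H_b$.

We conclude that
$$|H_b|\cdot\prod_i\mu_{z_i}\cdot\rho_b(\vec z)\,e^{\ell_b(\vec z)}=0\quad\text{in }\mathcal H_V.$$
But $\rho_b(\vec z)$ is a nonzero rational function, and the values of the tower symbols are algebraically independent over $\mathbb F_0$. So its evaluation is nonzero. This contradiction shows that the run accepts. ∎

## 5 Narrow queries with order comparisons

Suppose now that universes are linearly ordered, and that $x<y$ has value 0 or 1. For UCQs, comparisons preserve the decidability of bag equivalence [9]. For narrow queries they do not.

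**Theorem 16.** Let $S$ be naturally ordered or of characteristic zero. Equivalence of sentences with order comparisons and without inner blocks is undecidable over $S$. In characteristic zero, no relation symbol other than $<$ is needed.

*Proof.* By Theorem 8, we need only treat characteristic zero. As in [16], we start from a Diophantine equation.

Write the equation as $D_+=D_-$, where $D_+,D_-\in\mathbb N[t_1,\dots,t_m]$. Put
$$E=2(1+2D_+D_-),\qquad B=1+D_+^2+D_-^2,\qquad L=2B-1.$$
At a tuple of natural numbers, $E\ge L$ iff $D_+=D_-$. The number
$$\operatorname{surj}(E,L)=\sum_{j=0}^L(-1)^{L-j}\binom Ljj^E$$
counts the surjections from an $E$-element set onto an $L$-element set. So it is positive at solutions and zero elsewhere.

Use parameters $x_1,\dots,x_m$, where $t_i$ is the number of elements below $x_i$. Use further parameters $c_0<\dots<c_M$ as markers, where $M$ bounds the sum of the coefficients of $E$ and of $B$.

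There are quantifier-free definable sets of tuples $I$ and $J_0$ of sizes $E$ and $B$. To define them, write each polynomial as a sum of monomials with coefficient 1. The first coordinate of a tuple is a marker that names a monomial. For each factor $t_i$ of that monomial, one coordinate ranges below $x_i$. Unused coordinates equal $c_0$.

Order $J=J_0\times\{c_0,c_1\}$ lexicographically by $\prec$. Its ranks are $0,\dots,L$, and the last coordinate of a tuple gives the parity of its rank. Using $[\gamma]$ for order conditions as well, define
$$\mathrm{lo}(\vec u)=\exists\vec v\,[\vec v\in J,\ \vec v\prec\vec u],\qquad \mathrm{hi}(\vec u)=\exists\vec v\,[\vec v\in J,\ \vec u\prec\vec v],$$
$$\alpha(\vec y)=\forall\vec u\Big(\big([\vec u\in J,\ \vec y\prec\vec u]\wedge\mathrm{lo}(\vec u)\big)\vee\big([\vec u\in J,\ \vec u\prec\vec y]\wedge\mathrm{hi}(\vec u)\big)\vee[\vec u\notin J\text{ or }\vec u=\vec y]\Big),$$
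$$\beta(\vec y)=\forall\vec w\Big(\big([\vec w\in I]\wedge\mathrm{lo}(\vec y)\big)\vee[\vec w\notin I]\Big).$$
If $\vec y\in J$ has rank $j$, then $\beta$ has value $j^E$, and $\alpha$ has value
$$\prod_{u=j+1}^Lu\cdot\prod_{u=0}^{j-1}(L-u)=L!\binom Lj.$$
For $p\in\{0,1\}$, let
$$\varphi_p=\exists\vec x\,\exists\vec c\,\exists\vec y\,\big([c_0<\dots<c_M,\ \vec y\in J_0\times\{c_p\}]\wedge\alpha(\vec y)\wedge\beta(\vec y)\big).$$
Since $L$ is odd, the value of $\varphi_1$ on $n$ elements exceeds that of $\varphi_0$ by
$$\binom n{M+1}\sum_{\vec t\in\{0,\dots,n-1\}^m}L(\vec t)!\cdot\operatorname{surj}\big(E(\vec t),L(\vec t)\big).$$
So the two sentences are equivalent iff the equation has no solution in $\mathbb N$. ∎

## 6 Concluding remarks

For narrow queries over all interpretations in a naturally ordered semiring, the decidability of equivalence depends only on whether $1,\ 1+1,\ 1+1+1,\dots$ are distinct. Several questions remain.

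1. Is equivalence over $\mathbb N[X]$ decidable for all first-order queries with equality? The main obstacle is Lemma 10. A denominator that contains both $z$ and an integration variable cannot be moved out of the integral.
2. What is the complexity of equivalence for narrow queries, and how large must a counterexample be?
3. What happens for $\mathrm{Trio}(X,\overline X)$ over provenance-tracking interpretations? Tokens are idempotent there, so Proposition 3 does not apply.
4. Rings of positive characteristic are not naturally ordered, and Theorem 7 does not cover them. For which of them is equivalence of narrow queries decidable?
5. Equivalence is decidable for first-order transformations of unordered trees of bounded height [5]. Is there a common extension of that result and Theorem 15 to queries with nested outputs?

## A Omitted proof from §4.4

*Proof of Lemma 12.* We use induction on $r$. For $r=0$, only the last paragraph is needed, together with observation (†) below.

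By the induction hypothesis, $\mathbb F_{r-1}$ is a field of rational functions. Factor each $G$ that occurs in $\lambda_r$. On a small ball, $\log G$ is a constant plus an integer combination of $\lambda_1,\dots,\lambda_{r-1}$ and functions $\log|p_a|$. Substituting the representations of the earlier $\lambda_i$ proves item 3, with all $p_a$ in $\mathbb F_{r-1}$.

We use the following observation twice.

> **(†)** Suppose a list $p_1,\dots,p_s\in\mathbb F_r$ includes the polynomials just found. Suppose also that $\lambda_1,\dots,\lambda_r,\log|p_1|,\dots,\log|p_s|$ are linearly independent over $\mathbb Q$ modulo constants. Then the $r+s$ functions $e^{\lambda_i}$ and $\log|p_a|$ are algebraically independent over $\mathbb F_0$.

Indeed, the field that these $r+s$ functions generate over $\mathbb F_0$ contains all the $p_a$. By item 3, it also contains all the $\lambda_i$. By (1), its transcendence degree over $\mathbb F_0$ is at least $r+s$.

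First take the list from item 3, and write $\lambda_i=Q_{i0}+\sum_aQ_{ia}\log|p_a|$. Suppose
$$\sum_iu_i\lambda_i+\sum_aw_a\log|p_a|=c,$$
with $u_i,w_a\in\mathbb Q$ and $c\in\mathbb R$. By item 2 for $r-1$, we have $\sum_iu_iQ_{ia}=-w_a$ and $\sum_iu_iQ_{i0}=c$. The left sides have no constant term, so every $w_a$ is 0 and $c=0$. Then $\sum_iu_i\lambda_i=0$, so every $u_i$ is 0. Now (†) gives item 1.

Finally, take any list as in item 2 and enlarge it to include the list from item 3. Exponentiating a rational relation modulo constants among the $\lambda_i$ and $\log|p_a|$ gives a multiplicative relation among the $e^{\lambda_i}$ and the $p_a$. By item 1 and unique factorization, that relation is trivial. So (†) gives item 2. ∎

## References

[1] Y. Amsterdamer, D. Deutch and V. Tannen. Provenance for aggregate queries. PODS 2011. arXiv:1101.1110.

[2] J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93 (1971), 252–268.

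[3] G. Badia, C. Noguera, G. Petreni, A. Portone and V. Tannen. Containment of conjunctive queries with negative information over semirings. arXiv:2610.27957, 2026.

[4] E. Börger, E. Grädel and Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.

[5] M. Bojańczyk and B. Klin. Polyregular functions on unordered trees of bounded height. POPL 2024.

[6] S. Chaudhuri and M. Y. Vardi. Optimization of real conjunctive queries. PODS 1993.

[7] H. Chen and S. Mengel. Counting answers to existential positive queries: a complexity classification. PODS 2016. arXiv:1601.03240.

[8] S. Cohen. Few rows tell them apart: equivalence of queries mixing set and bag semantics. arXiv:2609.09978, 2026.

[9] S. Cohen, W. Nutt and Y. Sagiv. Deciding equivalences among conjunctive aggregate queries. *Journal of the ACM* 54(2), 2007.

[10] S. Cohen, W. Nutt and Y. Sagiv. Equivalences among aggregate queries with negation. arXiv:cs/0210028, 2002.

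[12] E. Grädel and V. Tannen. Semiring provenance for first-order model checking. arXiv:1712.01980, 2017.

[13] T. J. Green. Containment of conjunctive queries on annotated relations. ICDT 2009.

[14] T. J. Green, G. Karvounarakis and V. Tannen. Provenance semirings. PODS 2007.

[15] L. Hella and A. Kuusisto. One-dimensional fragment of first-order logic. *Advances in Modal Logic* 10, 2014.

[16] Y. E. Ioannidis and R. Ramakrishnan. Containment of conjunctive queries: beyond relations as sets. *ACM Transactions on Database Systems* 20(3), 1995.

[17] G. Konstantinidis, X. Li and F. Mogavero. Diophantus strikes back: undecidability of bag containment. arXiv:2612.33121, 2026.

[18] E. V. Kostylev, J. L. Reutter and A. Z. Salamon. Classification of annotation semirings over containment of conjunctive queries. *ACM Transactions on Database Systems* 39(1), 2014.

[19] L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

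[20] Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[21] R. H. Risch. Algebraic properties of the elementary functions of analysis. *American Journal of Mathematics* 101 (1979), 743–759.

[22] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society* 9 (1996), 1051–1094.
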